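\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Gm}{\mathbf{\Gamma}}
\newcommand{\Lm}{\mathbf{\Lambda}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Dl}{\mathbf{\Delta}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\PR}{\mathbf{P}^c_{\widehat R}}
\newcommand{\PC}{\mathbf{P}^c_{\widehat C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
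\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{\bf Near-minimal Sample Sizes for Biclustering Matrix-valued Time Series under Strongly Cross-correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Ma, Wang and Wang (2025) bicluster a matrix-valued time series with $m$ row clusters and $n$ column clusters through its autocovariances. Their consistency theorem for the cluster-specific loadings needs $T\gg(mn)^2$ dates and a noise covariance of bounded spectral norm. We determine, up to logarithmic factors, how far these two requirements can be relaxed together. Let the noise have bounded variances and weak serial correlation, and let its spectral norm be at most $\rho\ge1$ times that of the cluster-specific signal, in the whole matrix and in each row and column. Then the number of dates needed to cluster the rows consistently is
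\[
T_1=\min\big\{\rho m^{1/2},\ (\rho mn)^{1/3}+(\rho m)^{1/2},\ (mn)^{1/2}+(m^2n)^{1/3}\big\}.
\]
Beyond $T_1$ the minimax misclustering rate is $m/T^2$ until $T$ reaches $\{m\min(\rho,m)\}^{1/2}$, and recovery is exact thereafter. For unrestricted cross-correlation, consistent biclustering needs $\{mn\max(m,n)\}^{1/3}$ dates and exact biclustering needs $\max(m,n)$. The lower bounds hold for Gaussian models with white noise. The upper bounds are attained in polynomial time when $\rho$, the orders of $m,n$ and the model constants are known. They assume fourth-moment equivalence, geometric mixing and a quantitative form of irreducibility of the clusters. The lower bounds do not apply to the smaller class of noise with bounded spectral norm.
\end{abstract}

\noindent{\bf Keywords:} Autocovariance; Biclustering; Matrix factor model; Minimax lower bound; Weak factors.

\section{Introduction}\label{sec1}
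Many data sets in economics and finance record one table per date, for instance a set of indicators for a set of countries. Both the rows and the columns of such tables tend to fall into groups. He et al.\ \cite{He} describe this situation by the model
\begin{equation}\label{model}
\m X_t=\m R\m G_t\m C^\top+\Gm\m F_t\Lm^\top+\m E_t\in\mathbb R^{p\times q},\qquad t=1,\dots,T.
\end{equation}
Here $\m G_t$ holds a few strong common factors. After unknown permutations, the loading matrices $\Gm$ and $\Lm$ are block diagonal, with $m\asymp p^{\delta_1}$ and $n\asymp q^{\delta_2}$ blocks, and these blocks are the clusters. He et al.\ estimate the loadings from lagged autocovariances and then apply $K$-means. Their guarantee for the cluster-specific loadings requires $p^{\delta_1}q^{\delta_2}T^{-1/2}\to0$, that is, $T\gg(mn)^2$. Their bound on the proportion of misclustered rows is $O_p(m^{-1/2})$.

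The attraction of autocovariances is that white noise drops out of them, however strongly it is correlated across entries. Indeed, the scaling condition above is the one obtained by Wang et al.\ \cite{Wang} for a fixed number of weak factors under such noise. He et al.\ keep the condition and admit weak serial correlation, but they require the noise covariance to have bounded spectral norm. Moreover, the condition makes no use of a distinctive feature of (\ref{model}): there are of order $mn$ weak factors, all serially dependent, and together they carry as much variance as a common factor. This suggests that fewer dates and stronger noise could both be allowed. We find the limit of this trade-off.

\subsection{Closely Related Work}
Autocovariance-based factor analysis was developed in \cite{LYB,LY} for vectors and in \cite{Wang} for matrices. Projection steps that sharpen the rates appear in \cite{Yu,Han}. Wouters and Diks \cite{WD} study the denoising of a low-dimensional dynamic component under white noise with arbitrary covariance.

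The vector version of (\ref{model}) is due to Zhang et al.\ \cite{Zhang}, who assume $T\gg m^2$ and noise of bounded spectral norm. Chen et al.\ \cite{Chen} recover row and column groups exactly in a different matrix model, in which the number of factors is fixed, the members of a group share a loading vector, and bilinear forms of the noise have bounded variance. Bunea et al.\ \cite{Bunea} give minimax thresholds for clustering variables from independent observations. In these papers the noise is too weakly correlated to imitate a cluster. In our setting it can carry a false biclustering of its own, and only the dynamics distinguish the two.

Our exponents have a precedent in distribution testing. Testing independence of a distribution on an $m\times n$ table takes of order $\{mn\max(m,n)\}^{1/3}$ samples \cite{Batu,LRR,DK}. We borrow two ideas from that literature. The lower bounds there hide light cells behind about $T$ heavy ones, and the test of Diakonikolas and Kane \cite{DK} first flattens the distribution with a pilot sample. We use covariance versions of both. Our flattening step projects away sampled vectors, as in sampling methods for low-rank approximation \cite{DRVW}. Ramdas et al.\ \cite{Ramdas} prove a lower bound for testing Gaussian cross-covariances, using identity marginal covariances. Our Lemma \ref{diffuse} is a second-moment calculation of the same type.

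\subsection{Contributions}
Firstly, we prove lower bounds for every noise level $\rho\ge1$. A single construction gives all five power laws in the threshold $T_1$. Three of them, $\rho m^{1/2}$, $(\rho mn)^{1/3}$ and $(mn)^{1/2}$, come from masking the signal twice, once inside each row and once in the whole matrix. This mechanism has no counterpart for vector time series.

Secondly, we give a procedure that attains the bounds up to logarithmic factors. It allows several factors per cluster and arbitrary dependence between the common and the cluster-specific factors. For $m=n$ it replaces the condition $T\gg m^4$ by $T\gtrsim m\log^2(pq)$ under unrestricted cross-correlation, and by $T\gtrsim m^{1/2}\log^2(pq)$ under the noise covariance conditions of \cite{He}. In both cases the recovery is exact. Our moment, mixing and irreducibility conditions are stronger than those of \cite{He}; see Section \ref{sec2}.

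Thirdly, we find the misclustering rate between consistency and exact recovery. It is polynomial in $T$, even for Gaussian data.

\subsection{Organizations and Notations}
Section \ref{sec2} gives the model class and the procedure, Section \ref{sec3} states the results, and Section \ref{sec4} concludes. All proofs are in the Supplementary Material below. The paper is theoretical and reports no numerical experiments.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\sigma_{\min}$ for the smallest singular value. The projection onto the column space $\mathcal M(\m A)$ is $\m P_A$, and $\m P_A^c=\m I-\m P_A$. The $i$-th row of $\m A$, written as a column, is $\m A_{i\cdot}$. The symbols $\La$, $\KL$ and $\TV$ stand for law, Kullback--Leibler divergence and total variation distance. For two partitions of the rows, $\tau(\cdot,\cdot)$ is the least number of rows whose deletion makes them equal. This is a metric, and it equals the usual number of misclassified rows. We write $\widehat\tau$ for the distance from an estimated partition to the true one. Positive constants $c,C$ may change from line to line.

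\section{Model Setup and Methodology}\label{sec2}
In (\ref{model}), $\m G_t$ is $k_0\times r_0$ and $\m F_t$ is $k\times r$. Up to a permutation of rows, $\Gm=\mathrm{diag}(\Gm_1,\dots,\Gm_m)$ with $\Gm_a$ of size $p_a\times k_a$, and $\Lm$ has $n$ such blocks. Fix $\delta_1,\delta_2\in(0,1)$, a constant $\kappa\ge100$ and an integer $1\le k_*\le\kappa$. Put
\[
\bar m=p^{\delta_1},\qquad \bar n=q^{\delta_2},\qquad d=\bar m\bar n,\qquad s=pq/d,\qquad \bm\gamma_i=(p/\bar m)^{1/2}\Gm_{i\cdot}.
\]
Thus $s$ is the strength of one cluster-specific factor. Call a set $I$ of rows a \emph{circuit} if $\{\bm\gamma_i\}_{i\in I}$ is linearly dependent, while $\|\sum_iv_i\bm\gamma_i\|\ge\|\bm v\|/\kappa$ for every $\bm v$ supported on a proper subset of $I$. A circuit lies in one cluster $a$ and has at most $k_a+1$ elements.

\begin{assumption}\label{a1}
The following hold for the rows, and their analogues hold for the columns.
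\begin{enumerate}
\item[(i)] $1\le k_a\le k_*$ for $0\le a\le m$, and $p/(\kappa\bar m)\le p_a\le\kappa p/\bar m$ for $1\le a\le m$.
\item[(ii)] $\m R$ and $\Gm$ have orthonormal columns, $\max_{i,j}|R_{ij}|\le\kappa p^{-1/2}$, $\|\m R^\top\Gm\|\le1-1/\kappa$, and $1/\kappa\le\|\bm\gamma_i\|\le\kappa$.
\item[(iii)] Any two rows of a cluster are joined by a chain of overlapping circuits.
\end{enumerate}
\end{assumption}

Let $\bm g_t,\bm f_t,\bm e_t$ be the vectorizations of $\m G_t,\m F_t,\m E_t$. Write $\Sg_g(l)=\E(\bm g_t\bm g_{t+l}^\top)$, and define $\Sg_f(l)$ and $\Sg_e(l)$ in the same way.

\begin{assumption}\label{a2}
The process $(\bm g_t,\bm f_t,\bm e_t)$ is strictly stationary with mean zero, and the noise is uncorrelated with the factors at all lags. Moreover,
\[
\|\Sg_g(0)\|\le\kappa pq,\quad \sigma_{\min}\{\Sg_g(1)\}\ge pq/\kappa,\quad \|\Sg_f(0)\|\le\kappa s,\quad \sigma_{\min}\{\Sg_f(1)\}\ge s/\kappa.
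\]
\end{assumption}

\begin{assumption}\label{a3}
Every entry of $\m E_t$ has variance at most $\kappa$, and $\|\Sg_e(1)\|\le\kappa$. For a given $\rho\ge1$, which may depend on $(p,q)$,
\begin{equation}\label{rho}
\|\Sg_e(0)\|\le\kappa\rho s,\qquad \max_i\|\Cov(\m E_{t,i\cdot})\|\le\kappa\rho\,\frac q{\bar n},\qquad \max_j\|\Cov(\m E_{t,\cdot j})\|\le\kappa\rho\,\frac p{\bar m}.
\end{equation}
\end{assumption}

\begin{assumption}\label{a4}
Every linear combination $\xi$ of the entries of $(\bm g_t,\bm f_t,\bm e_t)$ satisfies $\E\xi^4\le\kappa(\E\xi^2)^2$. The $\beta$-mixing coefficients of $\{\m X_t\}$ satisfy $\beta(l)\le(pq)^\kappa e^{-l/\kappa}$.
\end{assumption}

Let $\mathcal P(\rho)$ be the class of models that satisfy Assumptions \ref{a1}--\ref{a4}. The quantities $s$, $q/\bar n$ and $p/\bar m$ are the orders of the three norms in (\ref{rho}) when $\m E_t$ is replaced by $\Gm\m F_t\Lm^\top$, so $\rho$ is a noise-to-signal ratio. The noise in Assumption 5 of \cite{He} satisfies our Assumption \ref{a3} with $\rho=1$. For $\rho\ge d$, condition (\ref{rho}) follows from the bound on the variances, so Assumption \ref{a3} then admits the white noise of \cite{Wang}.

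Assumptions \ref{a1}(i)--(ii) and \ref{a2} are taken from \cite{He}, with explicit constants. Assumption \ref{a1}(iii) is a quantitative form of the irreducibility in their Assumption 2(iv), and we use it in place of their $K$-means margin condition. It holds automatically for a cluster with $k_a=1$. Assumption \ref{a4} is stronger than their moment and mixing conditions.

We describe the procedure for the rows; the columns are handled by transposition. Its inputs are $\bar m,\bar n,\rho,\kappa,k_*$ and a small constant $\eps>0$. For $x>0$ put
\begin{equation}\label{psi}
\rho_1(x)=\min(\rho,1+\bar n/x),\qquad \rho_2(x)=\min(\rho,d/x),\qquad \psi(x)=\bar m\rho_1(x)\rho_2(x)/x^2 .
\end{equation}
Let $L=\lceil C_0\log(pq)\rceil$ with $C_0=C_0(\kappa)$ large, and let $N=\lfloor\min\{T/(5L^2),d/2\}\rfloor$. We use the pairs $(\m X,\m X^+)=(\m X_{jL-1},\m X_{jL})$, $1\le j\le5NL$. They are divided into $L$ batches, each made of five subsamples of $N$ pairs. The steps in Sections \ref{s21} and \ref{s22} are run separately in each batch.

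\subsection{Removal of the common factors}\label{s21}
On the first subsample, average $\m X\otimes\vc(\m X^+)^\top$. Let $\hR^0$ collect the left singular vectors of this average whose singular values exceed $pq/(2\kappa)$. Define $\hC$ in the same way from $\m X^\top\otimes\vc(\m X^+)^\top$. On the second subsample, average
\[
(\m X\hC)\otimes\widehat{\bm g}^\top,\qquad\text{where }\ \widehat{\bm g}=\vc(\hR^{0\top}\m X^+\hC).
\]
Let $\hR$ collect the leading left singular vectors, as many as $\hR^0$ has. This is a variant of the projected estimators in \cite{Yu,He}. For the remaining pairs define
\[
\bm y_i=q^{-1/2}(\PR\m X\PC)_{i\cdot},\qquad \bm z=(pq)^{-1/2}\vc(\PR\m X^+\PC).
\]

\subsection{Estimation for the flattened autocovariances}\label{s22}
Put $K_1=\lfloor\min\{N,\bar n/(2\kappa(k_*+1))\}\rfloor$ and
\[
K_2=\begin{cases}0,&\text{if }\bar m\rho_1(N)\rho\le\eps^8N^2,\\ \lfloor\min\{N,\ d\bar m\rho_1(N)/(\eps^8N^2)\}\rfloor,&\text{otherwise.}\end{cases}
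\]
Let $I$ be a set of at most $k_*+1$ rows. The third subsample serves as a pilot. Let $\Pj_I$ project onto the orthogonal complement of the vectors $\bm y_i$, $i\in I$, from its first $K_1$ pairs. Let $\Pj$ project onto the orthogonal complement of the vectors $\bm z$ from its first $K_2$ pairs. For $i\in I$, let $\widehat{\m M}_i^{(1)}$ and $\widehat{\m M}_i^{(2)}$ be the averages of $d^{1/2}\Pj_I\bm y_i\bm z^\top\Pj$ over the fourth and the fifth subsample. Define the $|I|\times|I|$ matrix
\[
\hH_I=\Big(\tfrac12\langle\widehat{\m M}_i^{(1)},\widehat{\m M}_j^{(2)}\rangle+\tfrac12\langle\widehat{\m M}_j^{(1)},\widehat{\m M}_i^{(2)}\rangle\Big)_{i,j\in I}.
\]
Without the sample splitting and the projections $\Pj_I$ and $\Pj$, this would be a rescaled submatrix of the matrix $\widehat{\m M}^*_{0,1}$ of \cite{He}. The splitting removes its bias and the projections reduce its variance.

\subsection{Clustering algorithm and estimation for the loadings}\label{s23}
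\emph{Accept} a set $I$ with $2\le|I|\le k_*+1$ if the following holds in more than half of the batches: $\lambda_{\min}(\hH_I)\le\eps$, and every proper principal submatrix of $\hH_I$ has smallest eigenvalue at least $\eps^{1/2}$. The estimated clusters are the connected components of the hypergraph of accepted sets, and $\widehat m$ is their number.

Let $\widehat\lambda(J)$ be the median of $\lambda_{\min}(\hH_J)$ over the batches. The estimated rank of a component is the largest size, at most $k_*$, of a subset $J$ with $\widehat\lambda(J)\ge\eps^{1/2}$. Let $\widehat k$ be the sum of these ranks. In each component, choose a subset $J$ of that size which maximizes $\widehat\lambda(J)$. For a row $i\notin J$ of the component, take in each batch a unit eigenvector $\bm v$ for the smallest eigenvalue of $\hH_{J\cup\{i\}}$, and let $\widehat{\bm c}_i$ be the coordinatewise median of $-\bm v_J/v_i$. For $i\in J$, let $\widehat{\bm c}_i$ be the corresponding coordinate vector. Finally, $\widehat\Gm$ is the block diagonal matrix with rows $\widehat{\bm c}_i^\top$. Undefined quantities are set to zero. The procedure examines $O(p^{k_*+1})$ sets and runs in polynomial time.

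\section{Asymptotic Properties}\label{sec3}
Two sample sizes govern the row problem:
\begin{align*}
T_1&=\min\big\{\rho\bar m^{1/2},\ (\rho\bar m\bar n)^{1/3}+(\rho\bar m)^{1/2},\ (\bar m\bar n)^{1/2}+(\bar m^2\bar n)^{1/3}\big\},\\
T_2&=\{\bar m\min(\rho,\bar m)\}^{1/2}.
\end{align*}
Both are $o(d)$ as $p,q\to\infty$. For $x\le d/2$ and $\bar m\ge2$ we have $1+\bar n/x\le d/x$, and hence
\[
\psi(x)=\min\Big\{\frac{\rho^2\bar m}{x^2},\ \frac{\rho\bar m}{x^2}+\frac{\rho d}{x^3},\ \frac{\bar md}{x^3}+\frac{d^2}{x^4}\Big\}.
\]
It follows that
\begin{equation}\label{psiT}
\psi(T_1)\asymp1,\qquad\text{and}\qquad x^2\psi(x)\ \text{is nonincreasing.}
\end{equation}
We begin with the limits that no method can pass.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $p$ and $q$, all $\rho\ge1$ and all estimators.
\begin{enumerate}
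\item[(i)] If $T\le cT_1$, then $\sup_{\mathcal P(\rho)}\Pb(\widehat\tau/p\ge c)\ge1/3$.
\item[(ii)] If $T\le cT_2$, then $\sup_{\mathcal P(\rho)}\Pb\{\widehat\tau/p\ge c\min(1,\bar m/T^2)\}\ge1/3$.
\item[(iii)] In either case, $\sup_{\mathcal P(\rho)}\Pb(\|\widehat{\m P}-\Gm\Gm^\top\|\ge1/3)\ge1/3$ for every estimator $\widehat{\m P}$.
\end{enumerate}
The bounds remain true if $m$, $\m R$, $\m C$ and $\Lm$ are known, and if the supremum is restricted to $1$-dependent Gaussian models with $k_a=1$ for all $a$, with $\m R^\top\Gm=\m 0$, and with white noise independent of the factors.
\end{theorem}

Since $\m R^\top\Gm=\m 0$ in these models, part (iii) also applies to $\mathcal M(\m P_R^c\Gm)$, the space estimated in \cite{He}. The next theorem shows that the bounds are attained up to logarithmic factors.

\begin{theorem}\label{upper}
There are constants $\eps_0$ and $C$, depending only on $\kappa$, with the following property. For each $\eps\le\eps_0$ there is a constant $C_\eps$ such that, for all sufficiently large $p$ and $q$, all $\rho\ge1$ and all models in $\mathcal P(\rho)$, the procedure of Section \ref{sec2} satisfies (i) and (ii) with probability at least $1-(pq)^{-1}$.
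\begin{enumerate}
\item[(i)] If $T\ge C_\eps T_1\log^2(pq)$, then all but at most $C_\eps\bar m^2\log^4(pq)/T^2$ row clusters are recovered exactly. In particular, $\widehat\tau/p\le\kappa C_\eps\bar m\log^4(pq)/T^2$.
\item[(ii)] If $T\ge C_\eps(T_1+T_2)\log^2(pq)$, then $\widehat\tau=0$, $\widehat m=m$, $\widehat k=k$ and $\|\m P_{\widehat\Gamma}-\Gm\Gm^\top\|\le C\eps$.
\end{enumerate}
\end{theorem}

Up to logarithmic factors, the minimax proportion of misclustered rows is therefore
\[
1\quad\text{for }T\lesssim T_1,\qquad \bar m/T^2\quad\text{for }T_1\lesssim T\lesssim T_2,\qquad 0\quad\text{for }T\gtrsim T_1+T_2 .
\]
The middle range is present, in the sense that $T_1\ll T_2$, exactly when $\bar m\gg\bar n$ and $\rho\gg(\bar m\bar n^2)^{1/3}$. Knowing the column clusters does not move any threshold by more than a logarithmic factor. Applying both theorems to the rows and to the columns gives the following.

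\begin{corollary}
Over $\mathcal P(\rho)$, the following sample sizes are necessary up to a constant, and sufficient up to a constant times $\log^2(pq)$.
\begin{enumerate}
\item[(i)] For unrestricted cross-correlation $(\rho=d)$: $\{\bar m\bar n\max(\bar m,\bar n)\}^{1/3}$ for consistent biclustering, and $\max(\bar m,\bar n)$ for exact biclustering.
\item[(ii)] For $\bar m=\bar n$: $\min(\rho\bar m^{1/2},\ \rho^{1/3}\bar m^{2/3},\ \bar m)$ for both tasks.
\item[(iii)] For $\rho=1$: $\max(\bar m,\bar n)^{1/2}$ for both tasks.
\end{enumerate}
\end{corollary}

\begin{remark}
The function $\psi$ has a simple reading. A row carries about $\bar n$ cluster-specific factors and the whole matrix carries about $d$. Noise confined to far fewer than $T$ directions can be learned and removed. Since the noise variances are bounded, what remains exceeds the signal by a factor of at most $\rho_1(T)$ in a row and $\rho_2(T)$ in the matrix. The dynamics of a row are seen through its covariance with the next matrix, so the two factors multiply. Removing directions from the matrix can also erase the dynamics of a few clusters, and this produces the rate $\bar m/T^2$.
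\end{remark}

\begin{remark}
The models in Theorem \ref{lower} have $\|\Sg_e(0)\|\gtrsim s$. The theorem thus restricts every method that tolerates noise as strong as one cluster-specific factor. It makes no claim about the subclass $\|\Sg_e(0)\|=O(1)$, in which contemporaneous covariances also carry information on the clusters. Theorem \ref{upper} does cover that subclass.
\end{remark}

\section{Conclusion}\label{sec4}
Under Assumptions \ref{a1}--\ref{a4}, the scaling condition $T\gg(mn)^2$ can be weakened by a polynomial factor, even after the bound on the spectral norm of the noise is dropped. For each noise level $\rho\ge1$ we have found, up to logarithmic factors, the sample sizes for consistent and exact clustering and the error rate between them. We have not determined the exact logarithmic factors, and our procedure does not adapt to unknown $\delta_1$, $\delta_2$ or $\rho$.

\appendix
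\section*{Supplementary Material}

\section{Proof of Theorem \ref{lower}}
Constants in this section are absolute. We use two kinds of centered stationary Gaussian series. A \emph{free} series is a scalar MA(1) series with variance $1$ and lag-one autocovariance $1/4$. A \emph{linked pair} $(a_t,b_t)$ consists of two standard white noises with $\Cov(a_t,b_{t'})=\frac14\,1\{|t-t'|=1\}$. It exists because its spectral density matrix has eigenvalues proportional to $1\pm\frac12\cos\omega$.

\subsection{Technical lemmas}
In Lemmas \ref{spiked} and \ref{diffuse}, $\m a$ and $\m b$ are $\nu\times T$ matrices whose rows are $\nu$ independent linked pairs. Each of them has the standard Gaussian law, which we denote by $\mathcal N$ in every dimension. We use two standard facts.
\begin{itemize}
\item For $\nu\ge T$, each of the events $\sigma_{\min}(\m b)\le\sqrt\nu-\sqrt T-x$ and $\|\m b\|\ge\sqrt\nu+\sqrt T+x$ has probability at most $e^{-x^2/2}$ \cite{DS}.
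\item Any law $P$ can be coupled with $\mathcal N$ at mean squared distance at most $2\KL(P\|\mathcal N)$ \cite{Tal}.
\end{itemize}

\begin{lemma}\label{shift}
Let $T\ge3$, and let $\m W$ be a $T\times T$ Wishart matrix with $K\ge4T$ degrees of freedom and scale $\Sg\succeq\mu\m I$. For a fixed $\Dl\succeq\m 0$,
\[
\KL\{\La(\m W+\Dl)\|\La(\m W)\}\le\|\Dl\|_F^2/(\mu^2K).
\]
For any fixed symmetric $\Dl$, we have $\TV\{\La(\m W+\Dl),\La(\m W)\}\le\|\Dl\|_F/(\mu\sqrt K)$.
\end{lemma}
\begin{proof}
After conjugating by $\Sg^{-1/2}$, we may take $\Sg=\m I$ and $\mu=1$. The density is then proportional to $(\det\m W)^{(K-T-1)/2}e^{-\tr\m W/2}$, so the divergence equals
\[
\tfrac12\tr\Dl-\tfrac12(K-T-1)\,\E\log\det(\m I+\m W^{-1}\Dl).
\]
The inverse Wishart moments \cite{vR} are $\E\m W^{-1}=\m I/(K-T-1)$ and
\[
\E\tr\{(\m W^{-1}\Dl)^2\}=\frac{(K-T-1)\|\Dl\|_F^2+(\tr\Dl)^2}{(K-T)(K-T-1)(K-T-3)}.
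\]
Apply $\log(1+x)\ge x-x^2/2$ for $x\ge0$. The linear terms cancel. Since $(\tr\Dl)^2\le T\|\Dl\|_F^2$, the rest is at most
\[
\frac{(K-1)\|\Dl\|_F^2}{4(K-T)(K-T-3)}\le\frac{\|\Dl\|_F^2}K .
\]
For the second claim, write $\Dl=\Dl_+-\Dl_-$. The distance equals that between $\La(\m W+\Dl_+)$ and $\La(\m W+\Dl_-)$. Compare both with $\La(\m W)$ by Pinsker's inequality.
\end{proof}

The next lemma is the main step. It shows that the effects of masks at the two ends of a link multiply.

\begin{lemma}\label{spiked}
Let $\m W$ be as in Lemma \ref{shift} and independent of $(\m a,\m b)$. Put $\m S=\m b^\top\m b+\m W$ and $\mathcal I=\nu T^2/(\mu^2K)+e^{-T/2}$. Define $(\m Z,\mu')$ in one of two ways.
\begin{enumerate}
\item[(a)] $\m Z=\m a$ and $\mu'=1$.
\item[(b)] For an integer $K'$ with $4T\le K'\le\nu/2$, let $\mu'=\nu/K'$. Add independent $N(0,\mu')$ variables to the entries in the first $K'$ rows of $\m a$, and let $\m Z$ be the $T\times T$ Gram matrix of the result.
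\end{enumerate}
Then $\TV\{\La(\m Z,\m S),\La(\m Z)\otimes Q\}\le C(\mathcal I/\mu')^{1/2}+e^{-T/2}$ for some law $Q$.
\end{lemma}
\begin{proof}
Let $x_0=(\sqrt\nu-2\sqrt T)_+^2$ and $\mathcal E=\{\m b^\top\m b\succeq x_0\m I\}$. Then $\Pb(\mathcal E^c)\le e^{-T/2}$ and $0\le\nu-x_0\le4\sqrt{\nu T}$. Hence
\[
\E\|\m b^\top\m b-x_0\m I\|_F^2=\nu T(T+1)+T(\nu-x_0)^2\le18\nu T^2 .
\]
From now on we condition on $\mathcal E$, at a cost of $e^{-T/2}$ in total variation, and we let $Q$ be the resulting law of $\m S$. The mutual information between $\m b$ and $\m S$ is at most
\[
\E\KL\{\La(\m S\mid\m b)\|\La(\m W+x_0\m I)\}\le36\nu T^2/(\mu^2K),
\]
by Lemma \ref{shift}. Adding $\KL\{\La(\m b)\|\mathcal N\}=-\log\Pb(\mathcal E)$ gives $\E\KL\{\La(\m b\mid\m S)\|\mathcal N\}\le C\mathcal I$. The Markov kernel from $\m b$ to $\m a$ is unaffected by the conditioning and preserves $\mathcal N$. Also, $\m a$ is independent of $\m S$ given $\m b$. By data processing,
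\begin{equation}\label{info}
\E\KL\{\La(\m a\mid\m S)\|\mathcal N\}\le C\mathcal I .
\end{equation}
Pinsker's inequality now proves case (a).

In case (b), let $\m a_1$ be the first $K'$ rows of $\m a$ and $\m a_2$ the others. By the chain rule, the bound (\ref{info}) holds for both $\La(\m a_1\mid\m a_2,\m S)$ and $\La(\m a_2\mid\m S)$. We replace the two parts in turn.

Talagrand's inequality gives a standard Gaussian $\widetilde{\m a}_1$, independent of $(\m a_2,\m S)$, with $\E\|\m a_1-\widetilde{\m a}_1\|_F^2\le C\mathcal I$. Because of the added noise, replacing $\m a_1$ by $\widetilde{\m a}_1$ changes $\La(\m Z,\m S)$ by at most $\E\|\m a_1-\widetilde{\m a}_1\|_F/\sqrt{\mu'}\le C(\mathcal I/\mu')^{1/2}$. After this replacement, $\m Z=\m W'+\m a_2^\top\m a_2$. Here $\m W'$ is Wishart with $K'$ degrees of freedom and scale $(1+\mu')\m I$, and is independent of $(\m a_2,\m S)$.

Next, independently of $\m W'$, couple $\m a_2$ with a standard Gaussian $\widetilde{\m a}_2$ that is independent of $\m S$, so that $\E\|\m a_2-\widetilde{\m a}_2\|_F^2\le C\mathcal I$. By Lemma \ref{shift} and the Cauchy--Schwarz inequality, replacing $\m a_2$ by $\widetilde{\m a}_2$ costs at most
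\[
\frac{\E\{(\|\m a_2\|+\|\widetilde{\m a}_2\|)\|\m a_2-\widetilde{\m a}_2\|_F\}}{\mu'\sqrt{K'}}\le\frac{C\sqrt{\nu\mathcal I}}{\mu'\sqrt{K'}}=C(\mathcal I/\mu')^{1/2}.
\]
Now $\m Z$ has its original unconditional law and is independent of $\m S$.
\end{proof}

\begin{lemma}\label{diffuse}
Let $\mu\ge1$. Let $\bm\xi$ be a standard Gaussian $\nu\times T$ matrix and $\m O$ a Haar orthogonal matrix, independent of each other and of $(\m a,\m b)$. The divergence of $\La\{\m a,\m O(\m b+\sqrt\mu\,\bm\xi)\}$ from the product of its marginals is at most $T^2/\mu^2$.
\end{lemma}
\begin{proof}
Divide the second matrix by $\sqrt{1+\mu}$, so that the product law becomes $\mathcal N$. Given $\m O$, the pair is Gaussian with covariance $\m I+\Dl_O$. The only nonzero blocks of $\Dl_O$ are the off-diagonal block $\m J\otimes\m O$ and its transpose, where $J_{tt'}=1\{|t-t'|=1\}/(4\sqrt{1+\mu})$. In particular $\|\Dl_O\|\le1/2$. With $\m O'$ an independent copy of $\m O$, a Gaussian integral gives
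\[
1+\chi^2=\E\det(\m I-\Dl_O\Dl_{O'})^{-1/2}=\E\prod_{t=1}^T\det(\m I-x_t\m O)^{-1},
\]
where $x_t\in[0,1/(4\mu)]$ are the eigenvalues of $\m J^2$. By the Molien--Weyl formula, the coefficient of $\prod_tx_t^{l_t}$ on the right is the dimension of the space of orthogonally invariant polynomials in $T$ vectors of $\mathbb R^\nu$ with multidegree $(l_t)$. These invariants are generated by the inner products of the vectors \cite{Weyl}. Counting monomials in the inner products gives $1+\chi^2\le\prod_{t\le t'}(1-x_tx_{t'})^{-1}$. Therefore $\KL\le\log(1+\chi^2)\le T^2/\mu^2$.
\end{proof}

\subsection{The least favourable models}
Let $h_0=\lfloor\bar m/2\rfloor$, $n=\lfloor\bar n\rfloor$ and $D=h_0n$. Divide the columns into $n$ clusters whose sizes differ by at most one. Divide the rows in the same way into $4h_0$ \emph{atoms}, labelled $(j,u_1,u_2)$ with $j\le h_0$ and $u_1,u_2\in\{\pm1\}$. The four atoms with first label $j$ form \emph{group} $j$. For $\bm\theta\in\{1,2\}^{h_0}$, the partition $\mathcal C_\theta$ splits group $j$ into two clusters according to the sign $u_{\theta_j}$.

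We shall define processes $\bm Y^0_{t,j},\bm Y^1_{t,j},\bm Y^2_{t,j}\in\mathbb R^n$. Every entry of $\m X_t$ in atom $(j,u_1,u_2)$ and column cluster $l$ is the $l$-th coordinate of
\[
\bm Y^0_{t,j}+u_1\bm Y^1_{t,j}+u_2\bm Y^2_{t,j}.
\]
To this matrix we add independent $N(0,1)$ entries and an independent term $\m RG_t\m C^\top$. Here $G_t/\sqrt{pq}$ is a free series, and $\m R,\m C$ are fixed unit vectors with entries at most $2p^{-1/2}$ and $2q^{-1/2}$ in absolute value, which sum to zero on each atom and on each column cluster, respectively. These additions carry no information on $\bm\theta$, so we may suppose that the $\bm Y$'s are observed.

Fix $h\le h_0$. Let $\theta_1,\dots,\theta_h$ be independent and uniform, and let $\theta_j=1$ for $j>h$. For $j>h$, let $\bm Y^1_{t,j}$ consist of free series and let $\bm Y^2_{t,j}=\bm 0$. For $j\le h$, let $(\bm a_{t,j},\bm b_{t,j})$ consist of $n$ linked pairs, and let $\bm a'_{t,j}$ be standard white noise in $\mathbb R^n$. Let $\bm b_t\in\mathbb R^D$ stack $\bm b_{t,1},\dots,\bm b_{t,h}$ and $D-hn$ free series. Put
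\begin{equation}\label{hard}
(\bm Y^0_{t,j})_{j\le h_0}=\m V(\bm b_t+\bm\omega_t),\qquad \bm Y^{\theta_j}_{t,j}=\m U_j(\bm a_{t,j}+\bm\omega_{t,j}),\qquad \bm Y^{3-\theta_j}_{t,j}=\m U'_j(\bm a'_{t,j}+\bm\omega'_{t,j}).
\end{equation}
The matrices $\m V,\m U_j,\m U_j'$ are orthogonal, and the \emph{masks} $\bm\omega$ are Gaussian white noises. Both are specified below. All building blocks are independent.

Given $\bm\theta$ and the orthogonal matrices, this is a model of the form (\ref{model}). Its row partition is $\mathcal C_\theta$, and the columns of $\Gm$ and $\Lm$ are normalized cluster indicators. The masks and the $\bm a'_{t,j}$ belong to the noise. The vector $\bm f_t$ is obtained from the linked pairs and the free series by an orthogonal map, followed by a diagonal map with entries $\{1+o(1)\}\sqrt{2s}$. Together, those series have identity covariance, and their lag-one autocovariance is $1/4$ times an orthogonal matrix. So Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. The linear map from the $\bm Y$'s to the whole matrix, to one row and to one column has squared norm at most $3s$, $4q/\bar n$ and $3p/\bar m$, respectively. Hence Assumption \ref{a3} holds provided that
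\begin{equation}\label{admissible}
\text{each rotated mask has covariance norm at most $4\rho$ and variances at most $4$.}
\end{equation}

Let $d_H$ be the Hamming distance. To make $\mathcal C_\theta$ and $\mathcal C_{\theta'}$ equal, one must delete a whole atom from every group with $\theta_j\ne\theta_j'$. Given an estimated partition, let $\widehat{\bm\theta}$ index the nearest $\mathcal C_\theta$ in our family. The triangle inequality gives
\begin{equation}\label{reduction}
\widehat\tau/p\ge c\,d_H(\widehat{\bm\theta},\bm\theta)/\bar m .
\end{equation}

\subsection{Proof of the three claims}
\emph{Claim (i).} Additional data can be ignored, so we may take $T=\lfloor cT_1\rfloor$. Then $T\to\infty$ and $T=o(D)$. Let $h=\lfloor h_0/2\rfloor$, and draw $\m V,\m U_j,\m U_j'$ independently from the Haar measures. Put
\[
K=\max\{4T,\lceil D/(4\rho)\rceil\}\le D/2,\qquad\mu=D/K .
\]
The mask $\bm\omega_t$ has independent $N(0,\mu)$ entries on $K$ of the free coordinates of $\bm b_t$, and is zero elsewhere. If $T\le n/8$, put
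\[
K'=\max\{4T,\lceil n/(4\rho)\rceil\}\le n/2,\qquad\mu'=n/K',
\]
and give $\bm\omega_{t,j}$ and $\bm\omega'_{t,j}$ independent $N(0,\mu')$ entries on their first $K'$ coordinates, with zeros elsewhere. If $T>n/8$, set these masks to zero and put $\mu'=1$. In both cases $\mu\asymp\rho_2(T)$, $\mu'\asymp\rho_1(T)$ and $\mu,\mu'\le4\rho$.

We check the variances in (\ref{admissible}). The sum of $K$ squared entries in a row of $\m V$ exceeds $4K/D$ with probability at most $\Pb(\chi^2_K>2K)+\Pb(\chi^2_D<D/2)\le2e^{-K/16}$. The same holds for $\m U_j$ and $\m U_j'$ with $(K',n)$ in place of $(K,D)$. Since $T_1^2\ge\min(\rho\bar m,d)$, we have $\max(T,n/\rho)\gtrsim d^{1/3}$, and so $K,K'\gtrsim d^{1/3}$. By a union bound, (\ref{admissible}) holds with prior probability $1-o(1)$.

Fix $j\le h$ and all bits other than $\theta_j$. Since $\m V$ is Haar, the $D\times T$ matrix of observations $\bm Y^0$ can be generated from its Gram matrix. That Gram matrix is the sum of $\m S=\m b_j^\top\m b_j+\m W$ and the terms from the other unmasked coordinates. Here $\m b_j=(\bm b_{t,j})_{t\le T}$, and $\m W$ comes from the $K$ masked coordinates, so it is Wishart with scale $\succeq\mu\m I$. The other terms and the other groups are jointly independent of $(\bm Y^1_{\cdot,j},\bm Y^2_{\cdot,j},\m S)$, and their law does not involve $\theta_j$. Thus the data are generated from this triple by a kernel that does not depend on $\theta_j$.

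In the same way, $\bm Y^{\theta_j}_{\cdot,j}$ can be generated from the matrix $\m Z$ of Lemma \ref{spiked}, with $\nu=n$. The process $\bm Y^{3-\theta_j}_{\cdot,j}$ has the same marginal law and is independent of everything else. By that lemma, the two laws of the triple are close to one and the same product law. As $\mu^2K=\mu h_0n$, their total variation distance is at most
\[
C\Big(\frac{T^2}{h_0\mu\mu'}\Big)^{1/2}+o(1)\le C\psi(T)^{-1/2}+o(1).
\]
By (\ref{psiT}), this is at most $0.1$ when $c$ is small. Each bit is then misestimated with probability at least $0.45$. So $\E\,d_H(\widehat{\bm\theta},\bm\theta)\ge0.45h$, which implies $\Pb(d_H\ge h/10)\ge0.38$. Discarding the prior mass on which (\ref{admissible}) fails and applying (\ref{reduction}) proves (i).

\emph{Claim (ii).} Put $h=\min\{h_0,\lfloor h_0^2/(100T^2)\rfloor\}$ and $\mu=h_0/h$. If $T\le cT_2$ with $c$ small, then $h\ge100$ and $\mu\le\rho$. Take $\m U_j=\m U_j'=\m I$ and $\bm\omega_{t,j}=\bm\omega'_{t,j}=\bm 0$. Give $\bm\omega_t$ independent $N(0,\mu)$ entries on the $hn$ linked coordinates, with zeros elsewhere. Let $\m V=\m V_0\,\mathrm{diag}(\m O,\m I)$. Here $\m O$ is Haar of order $hn$, and $\m V_0$ is the discrete cosine transform, whose entries are at most $\sqrt{2/D}$ in absolute value. The rotated mask has variances at most $2\mu hn/D=2$, so (\ref{admissible}) holds.

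If the $\bm a_{t,j}$ were independent of the $\bm b_{t,j}$, the law of the data would not depend on $\bm\theta$. Lemma \ref{diffuse}, with $\nu=hn$, therefore bounds the mutual information between $\bm\theta$ and the data by $T^2/\mu^2\le h/100$. A Hamming ball of radius $h/4$ has prior mass at most $e^{-h/8}$. Fano's inequality gives
\[
\Pb(d_H\le h/4)\le\frac{h/100+\log2}{h/8}<0.14 .
\]
Since $h/\bar m\asymp\min(1,\bar m/T^2)$, claim (ii) follows from (\ref{reduction}).

\emph{Claim (iii).} Suppose $\theta_j\ne\theta_j'$. The normalized indicator of a $\mathcal C_\theta$-cluster in group $j$ is at distance $2^{-1/2}+o(1)$ from the loading space of $\bm\theta'$. Hence the two projections are more than $2/3$ apart, and an estimate within $1/3$ of $\Gm\Gm^\top$ determines $\bm\theta$. In both constructions, every estimator of $\bm\theta$ errs with probability at least $0.38-o(1)$. \qed

\section{Proof of Theorem \ref{upper}}
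Constants in this section depend only on $\kappa$. By the standard blocking bound for $\beta$-mixing sequences \cite{BYu}, the law of the $5NL$ pairs is within $5NL\,\beta(L-1)\le(pq)^{-2}$ of that of independent pairs in total variation. We therefore treat the pairs as independent. By (\ref{psiT}), we may choose $C_\eps$ so that
\begin{equation}\label{small}
\psi(N)\le\eps^{12}.
\end{equation}
Write $\rho_1=\rho_1(N)$. Since $\rho_1\ge1$ and $\rho_2(N)\ge1$, we have $N^2\ge\bar m$. In the second case of the definition of $K_2$, (\ref{small}) forces $\rho_2(N)=d/N$. In both cases it follows that
\begin{equation}\label{K2}
K_2\le\eps^4N,\qquad \frac{\bar m\rho_1}{N^2}\min\Big(\rho,\frac d{K_2+1}\Big)\le\eps^8 .
\end{equation}

We use two elementary facts. For centered random vectors, applying the Cauchy--Schwarz inequality row by row gives
\begin{equation}\label{cs}
\|\E(\bm\xi\bm\zeta^\top)\|_F^2\le\E\|\bm\xi\|^2\,\|\Cov(\bm\zeta)\|.
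\end{equation}
By Assumption \ref{a4} and Minkowski's inequality, every linear image $\bm\xi$ of $(\bm g_t,\bm f_t,\bm e_t)$ satisfies
\begin{equation}\label{four}
\E\|\bm\xi\|^4\le\kappa(\E\|\bm\xi\|^2)^2 .
\end{equation}

\subsection{Technical lemmas}
\begin{lemma}\label{flat}
Let $\bm\xi$ be such a linear image, with covariance $\Sg$. Let $\Pj_K$ project onto the orthogonal complement of $K\ge0$ independent copies of $\bm\xi$. Then $\E\|\Pj_K\Sg\Pj_K\|_F^2\le\kappa(\tr\Sg)^2/(K+1)$.
\end{lemma}
\begin{proof}
Put $\Sg_j=\Pj_j\Sg\Pj_j$ and $\bm r=\Pj_j\bm\xi_{j+1}$. Then $\tr\Sg_j-\tr\Sg_{j+1}=\bm r^\top\Sg_j\bm r/\|\bm r\|^2$, with $0/0=0$. Conditionally on $\Pj_j$, the Cauchy--Schwarz inequality and (\ref{four}) give
\[
\E\frac{\bm r^\top\Sg_j\bm r}{\|\bm r\|^2}\ge\frac{(\E\,\bm r^\top\Sg_j\bm r)^2}{\E(\bm r^\top\Sg_j\bm r\,\|\bm r\|^2)}\ge\frac{\|\Sg_j\|_F^2}{\kappa\tr\Sg}.
\]
Sum over $j=0,\dots,K$, and use the fact that $\|\Sg_j\|_F$ is nonincreasing in $j$.
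\end{proof}

Put $\m Q=\Gm\m F\Lm^\top+\m E$, $\alpha=\min(1,\rho/\bar n)$ and $\eta=1/d+\alpha/N$. The assumptions give
\begin{equation}\label{Q}
\E\|\m X_{i\cdot}\|^2+\E\|\m Q_{i\cdot}\|^2\le Cq,\qquad\|\Cov(\m Q_{i\cdot})\|\le C\alpha q,\qquad\|\Cov(\vc\m Q)\|\le C\rho s .
\end{equation}
Also $\eta\le2\min(\alpha,1/N)\le2\rho_1/\bar n$. Let $\bm\iota_i$ be the $i$-th coordinate vector of $\mathbb R^p$, and put $\bm u_i=\PR\bm\iota_i$.

\begin{lemma}\label{global}
Fix a batch and a set $I$ with $|I|\le k_*+1$. With probability at least $0.95$, the matrices $\hR$ and $\hC$ have $k_0$ and $r_0$ columns, and for all $i\in I$,
\[
\|\PC\m C\|^2\le C/N,\quad\|\PR\m R\|^2\le C\eta,\quad\|\bm u_i-\bm\iota_i\|^2\le C/p,\quad\|\m R^\top\bm u_i\|^2\le C\alpha/p .
\]
\end{lemma}
\begin{proof}
We apply Markov's inequality a bounded number of times, with constants large enough that the failure probabilities add up to at most $0.05$.

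The mean of $\m X\otimes\vc(\m X^+)^\top$ is a rearrangement of the lag-one autocovariance. The part due to $\Sg_g(1)$ has column space $\mathcal M(\m R)$, and its $k_0$-th singular value is at least $pq/\kappa$. By (\ref{cs}) and Assumption \ref{a3}, the other parts have squared Frobenius norm at most $Cpqs=C(pq)^2/d$. By (\ref{four}), the sampling error has mean squared Frobenius norm at most $C(pq)^2/N$. The perturbation inequalities of Weyl and Wedin show that $\hR^0$ has $k_0$ columns and that $\|\m P^c_{\widehat R^0}\m R\|^2\le C/N$. The same argument applies to $\hC$.

Condition on the first subsample. The second average, divided by $pq$, equals $\m R\m A+\Dl_0$. Here $\m A$ and $\Dl_0$ are the averages of $(\m G\m C^\top\hC)\otimes\widehat{\bm g}^\top/(pq)$ and $(\m Q\hC)\otimes\widehat{\bm g}^\top/(pq)$. The matrix $\E\m A$ is a rearrangement of
\[
(pq)^{-1}(\hC^\top\m C\otimes\m I)\,\Sg_g(1)\,(\m C^\top\hC\otimes\m R^\top\hR^0)+O(d^{-1/2}),
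\]
and $\E\|\m A-\E\m A\|_F^2\le C/N$. So the $k_0$-th singular value of $\m A$ is at least $c$ with probability $1-o(1)$. By (\ref{cs}) and Assumption \ref{a3}, $\|\E\Dl_0\|_F^2\le C/d$. By (\ref{four}) and (\ref{Q}), each row of each term averaged in $\Dl_0$ has second moment at most $C\alpha/p$. Hence $\E\|\Dl_0\|_F^2\le C\eta$ and $\E\|(\Dl_0)_{i\cdot}\|^2\le C\alpha/p$.

Let $\m V$ hold the leading $k_0$ right singular vectors of $\m R\m A+\Dl_0$. Then $\sigma_{\min}(\m A\m V)\ge c$, and $\mathcal M(\hR)=\mathcal M(\m R+\Dl)$ with $\Dl=\Dl_0\m V(\m A\m V)^{-1}$. By Markov's inequality, $\|\Dl\|^2\le C\eta$ and $\|\Dl_{i\cdot}\|^2\le C\alpha/p$ for $i\in I$. The remaining three bounds now follow from
\[
\PR\m R=-\PR\Dl,\qquad\|\bm u_i-\bm\iota_i\|\le C\|\m R_{i\cdot}+\Dl_{i\cdot}\|,\qquad\m R^\top\bm u_i=-\Dl_{i\cdot}-\Dl^\top(\bm u_i-\bm\iota_i).\qedhere
\]
\end{proof}

For $\bm v\in\mathbb R^I$, put $\bm w(\bm v)=\sum_{i\in I}v_i\bm\gamma_i$, and let $\bm w_a(\bm v)$ be its subvector for cluster $a$. Put $\widehat\phi(\bm v)=(\bm v^\top\hH_I\bm v)_+^{1/2}$.

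\begin{lemma}\label{batch}
There is a constant $B\ge1$ with the following property. Each batch determines a set of at most $BK_2/(\eps^2\bar n)$ row clusters, which we call damaged. For each fixed $I$, with probability at least $0.9$, there is a seminorm $\phi$ on $\mathbb R^I$ such that for all $\bm v$ and all undamaged $a$,
\begin{equation}\label{key}
|\widehat\phi(\bm v)-\phi(\bm v)|\le B\eps\|\bm v\|,\qquad B^{-1}\|\bm w_a(\bm v)\|-B\eps\|\bm v\|\le\phi(\bm v)\le B\|\bm w(\bm v)\| .
\end{equation}
\end{lemma}
\begin{proof}
Condition on the first two subsamples, and suppose that the event of Lemma \ref{global} holds. Put
\[
\widetilde\Lm=\PC\Lm,\qquad\m\Phi=s^{-1}\Sg_f(1)(\widetilde\Lm\otimes\PR\Gm)^\top,\qquad\m M_i^0=\bar n^{-1/2}\Pj_I\widetilde\Lm(\m I_r\otimes\bm\gamma_i^\top)\m\Phi\Pj .
\]
Define $\phi(\bm v)=\|\sum_iv_i\m M_i^0\|_F$. By Assumptions \ref{a1}(ii) and \ref{a2}, all $r$ singular values of $\widetilde\Lm$ and all $kr$ singular values of $\m\Phi$ lie in $[c,C]$.

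\emph{Step 1: bounds on $\phi$.} The upper bound in (\ref{key}) holds because $r\le C\bar n$. For the lower bound, let $\m S_a$ be the $k\times k_a$ matrix that selects the coordinates of cluster $a$. Put $\m\Psi_a=\m\Phi^\dagger(\m I_r\otimes\m S_a)$, where $\m\Phi^\dagger$ is the Moore--Penrose inverse. Call $a$ damaged if $\sigma_{\min}(\m\Phi)\ge c$ and $\|(\m I-\Pj)\m\Psi_a\|_F^2>\eps^2\bar n$. This definition does not involve $I$. The bound on the number of damaged clusters follows from
\[
\sum_a\|(\m I-\Pj)\m\Psi_a\|_F^2=\|(\m I-\Pj)\m\Phi^\dagger\|_F^2\le CK_2 .
\]
Writing $\bm w=\bm w(\bm v)$, we have
\[
\Big(\sum_iv_i\m M_i^0\Big)\m\Psi_a=\bar n^{-1/2}\Pj_I\widetilde\Lm(\m I_r\otimes\bm w_a^\top)-\bar n^{-1/2}\Pj_I\widetilde\Lm(\m I_r\otimes\bm w^\top)\m\Phi(\m I-\Pj)\m\Psi_a .
\]
The projection $\Pj_I$ removes at most $(k_*+1)K_1\le r/2$ dimensions, so $\|\Pj_I\widetilde\Lm\|_F^2\ge c\bar n$. The first term on the right therefore has Frobenius norm at least $c\|\bm w_a\|$. If $a$ is undamaged, the second has Frobenius norm at most $C\eps\|\bm v\|$. Since $\|\m\Psi_a\|\le C$, the lower bound follows.

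\emph{Step 2: bias.} Let $\m M_i=d^{1/2}\Pj_I\E(\bm y_i\bm z^\top)\Pj$. We mark the parts of $\bm y_i=q^{-1/2}\PC\m X^\top\bm u_i$ and of $\bm z$ due to $\m G$, $\m F$, $\m E$ and $\m Q$ by superscripts. Lemma \ref{global} gives
\begin{equation}\label{parts}
\E\|\bm y_i^G\|^2\le\frac{C\alpha}N,\quad\E\|\bm z^G\|^2\le\frac{C\eta}N,\quad\|\Cov(\bm y_i^F)\|\le\frac C{\bar n},\quad\|\Cov(\bm z^F)\|\le\frac Cd .
\end{equation}
The contribution of $(\bm y_i^F,\bm z^F)$ to $\m M_i$ is $\m M_i^0$ with $\bm\gamma_i$ replaced by $(p/\bar m)^{1/2}\Gm^\top\bm u_i=\bm\gamma_i+O(\bar m^{-1/2})$. By (\ref{cs}), (\ref{parts}) and Assumption \ref{a3}, the contributions of the pairs $(G,G)$, $(F,G)$, $(G,F)$ and $(E,E)$ have squared Frobenius norms at most a constant times
\[
\frac{d\eta}{N^2}\le2\psi(N),\qquad\frac{\bar m\eta}N\le2\psi(N),\qquad\frac1N,\qquad\frac1s,
\]
respectively. The other contributions vanish. Hence $\|\m M_i-\m M_i^0\|_F\le C\eps$ for large $p$ and $q$. In particular $\|\m M_i\|_F\le C$.

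\emph{Step 3: variance.} By (\ref{Q}) and Lemma \ref{global}, the vectors $\bm y_i,\bm y_i^Q,\bm z,\bm z^Q$ have bounded second moments. Moreover $\|\Cov(\bm y_i^Q)\|\le C\rho/\bar n$ and $\|\Cov(\bm z^Q)\|\le C\rho/d$. Now $\Cov(\bm y_i)\preceq2\Cov(\bm y_i^Q)+2\Cov(\bm y_i^G)$, and likewise for $\bm z$. Using $\|\Sg\|_F^2\le\|\Sg\|\tr\Sg$, (\ref{parts}) and $N^2\ge\bar m$, we obtain
\[
\|\Cov(\bm y_i)\|_F^2\le C\rho/\bar n,\qquad\|\Cov(\bm z)\|_F^2\le C\rho/d .
\]
Combine these bounds with Lemma \ref{flat}, noting that $1/(K_1+1)\le C(1/N+1/\bar n)$. With probability at least $0.98$ over the pilot, for all $i\in I$,
\begin{equation}\label{flattened}
\|\Cov(\Pj_I\bm y_i)\|_F^2\le C\frac{\rho_1}{\bar n},\qquad\|\Cov(\Pj\bm z)\|_F^2\le\frac Cd\min\Big(\rho,\frac d{K_2+1}\Big).
\end{equation}
Here and below we condition on the pilot.

Let $\m\Xi_i$ be the second moment matrix of $\vc(d^{1/2}\Pj_I\bm y_i\bm z^\top\Pj)$, and let primes denote independent copies. Two applications of (\ref{four}) give $\E\langle\bm\xi,\bm\xi'\rangle^4\le\kappa^2\|\Cov(\bm\xi)\|_F^4$ for any linear image $\bm\xi$. Therefore
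\begin{align*}
\|\m\Xi_i\|_F^2&=d^2\,\E\big\{\langle\Pj_I\bm y_i,\Pj_I\bm y_i'\rangle^2\langle\Pj\bm z,\Pj\bm z'\rangle^2\big\}\\
&\le\kappa^2d^2\|\Cov(\Pj_I\bm y_i)\|_F^2\,\|\Cov(\Pj\bm z)\|_F^2\le C\eps^8N^2,
\end{align*}
by (\ref{flattened}) and (\ref{K2}). The errors $\widehat{\m M}_i^{(1)}-\m M_i$ and $\widehat{\m M}_j^{(2)}-\m M_j$ are independent and centered, with covariances $\preceq\m\Xi_i/N$ and $\preceq\m\Xi_j/N$. Hence
\[
\E\big\{\langle\widehat{\m M}_i^{(1)},\widehat{\m M}_j^{(2)}\rangle-\langle\m M_i,\m M_j\rangle\big\}^2\le C\,\frac{\|\m\Xi_i\|+\|\m\Xi_j\|}N+\frac{\|\m\Xi_i\|_F\|\m\Xi_j\|_F}{N^2}\le C\eps^4 .
\]
With probability at least $0.98$, every entry of $\hH_I$ is thus within $C\eps^2$ of $\langle\m M_i,\m M_j\rangle$. Together with Step 2, this gives the first inequality in (\ref{key}).
\end{proof}

\subsection{Recovery of the clusters}
The batches are independent. By Hoeffding's inequality and a union bound, with probability at least $1-(p+1)^{k_*+1}e^{-0.08L}\ge1-(pq)^{-2}$, the event of Lemma \ref{batch} holds for every $I$ in at least $0.7L$ batches. We work on this event.

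Call a cluster \emph{lost} if it is damaged in more than $L/10$ batches. At most $10BK_2/(\eps^2\bar n)$ clusters are lost. If $a$ is not lost, then for each $I$ the inequalities (\ref{key}) hold for $a$ in at least $0.6L$ batches, which we call \emph{valid}. We show that such a cluster is recovered exactly when $\eps_0$ is small.

Let $I\subset a$ be a circuit, and consider a valid batch. A unit vector with $\bm w(\bm v)=\bm 0$ has $\widehat\phi(\bm v)\le B\eps\le\eps^{1/2}$. A unit vector supported on a proper subset of $I$ has $\widehat\phi(\bm v)\ge1/(B\kappa)-2B\eps\ge\eps^{1/4}$. So $I$ is accepted. By Assumption \ref{a1}(iii), the cluster $a$ lies in one component.

Now let $I$ meet both $a$ and its complement, and suppose that $I$ passes the test in a valid batch. Take a unit vector $\bm v$ with $\widehat\phi(\bm v)\le\eps^{1/2}$. Write $\bm v=\bm v'+\bm v''$, with $\bm v'$ supported on $I\cap a$ and $\bm v''$ on $I\setminus a$. Since $\|\bm w(\bm v')\|=\|\bm w_a(\bm v)\|$, the inequalities (\ref{key}) give in turn
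\[
\phi(\bm v)\le2\eps^{1/2},\quad\|\bm w(\bm v')\|\le3B\eps^{1/2},\quad\phi(\bm v')\le3B^2\eps^{1/2},\quad\phi(\bm v'')\le\phi(\bm v)+\phi(\bm v')\le5B^2\eps^{1/2}.
\]
Hence $\widehat\phi\le6B^2\eps^{1/2}$ at both $\bm v'$ and $\bm v''$. But both are supported on proper subsets of $I$, and one of them has norm at least $1/2$. At that vector the test requires $\widehat\phi\ge\eps^{1/4}/2$, which is a contradiction. So $I$ is not accepted, and $a$ is exactly a component.

It remains to count the lost clusters. If $N\le\bar n$, then (\ref{K2}) bounds their number by $10B\eps^2<1$. If $N>\bar n$, then $\rho_1\le2$, and their number is at most $20B\eps^{-10}\bar m^2/N^2$. In this case it is also zero when $N^2\ge2\eps^{-8}\rho\bar m$, because then $K_2=0$. So no cluster is lost once $N/T_2$ exceeds a constant that depends only on $\eps$ and $\kappa$. This covers the case $N=\lfloor d/2\rfloor$, and otherwise $N\asymp T/\log^2(pq)$. Claim (i) follows, and so do the statements $\widehat\tau=0$ and $\widehat m=m$ in claim (ii).

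\subsection{Recovery of the ranks and loadings}
Suppose that no cluster is lost, and fix a cluster $a$. Regard its vectors $\bm\gamma_i$ as elements of $\mathbb R^{k_a}$, and let $\bm\gamma_J$ be the matrix with rows $\bm\gamma_i^\top$, $i\in J$. Since $\sum_{i\in a}\bm\gamma_i\bm\gamma_i^\top=(p/\bar m)\m I$, the Cauchy--Binet formula gives $\sum_{|J|=k_a}\det(\bm\gamma_J)^2=(p/\bar m)^{k_a}$. There are at most $(\kappa p/\bar m)^{k_a}$ terms, and the rows are bounded. So some $J$ of size $k_a$ has $\sigma_{\min}(\bm\gamma_J)\ge c$, and then $\widehat\lambda(J)\ge c$ by (\ref{key}). Every larger set is linearly dependent and has $\widehat\lambda\le B^2\eps^2$. The estimated rank is therefore $k_a$, and $\widehat k=k$.

The set $J$ chosen by the procedure has $\widehat\lambda(J)\ge c$. Thus $\lambda_{\min}(\hH_J)\ge c$ in at least one valid batch, and (\ref{key}) gives $\sigma_{\min}(\bm\gamma_J)\ge c$. Define $\bm c_i$ by $\bm\gamma_i=\bm\gamma_J^\top\bm c_i$. In a batch that is valid for $J\cup\{i\}$, the eigenvector $\bm v$ satisfies $\widehat\phi(\bm v)\le B\eps$. Hence
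\[
\|\bm\gamma_J^\top(\bm v_J+v_i\bm c_i)\|=\|\bm w(\bm v)\|\le3B^2\eps .
\]
This forces $|v_i|\ge c$ and $\|\bm v_J/v_i+\bm c_i\|\le C\eps$. The valid batches form a majority, so $\|\widehat{\bm c}_i-\bm c_i\|\le C\eps$. The block $\widehat\Gm_a$ therefore satisfies $\|(\bar m/p)^{1/2}\widehat\Gm_a\bm\gamma_J-\Gm_a\|_F\le C\eps$, which gives $\|\m P_{\widehat\Gamma_a}-\Gm_a\Gm_a^\top\|\le C\eps$. Both $\m P_{\widehat\Gamma}$ and $\Gm\Gm^\top$ are block diagonal, so taking the maximum over $a$ completes the proof. \qed

\end{document}
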